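# Safe Recommendation Dialogues Within a Polylogarithmic Factor of the Minimax Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation dialogue is *safe* if it stops only when no further answer could change the recommended cases. We show that safe dialogues of nearly minimax length can be conducted in polynomial time with no model of the user. The result holds for any library of $n$ cases and any additive similarity measure with finite attribute domains and integer scores of total weight $W$. Our strategy is randomized and always safe. Its expected cost on every user is $O(\log(nW)\log^2(n\log W))$ times the best worst-case cost achievable for that library. The same bound holds against a stronger benchmark, the optimal average cost under the hardest distribution of independent preferences. We also show that a factor of $\Omega(\log n)$ is unavoidable against this benchmark, and that both benchmarks are NP-hard to estimate to within a nearly linear factor in the number of attributes.

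## 1 Introduction

A conversational case-based reasoning (CCBR) system learns what its user wants one question at a time [Aha *et al.*, 2001]. Questions have been chosen by information gain [Doyle and Cunningham, 2000] and by similarity variance [Kohlmaier *et al.*, 2001]. McSherry [2003] determined exactly when such a dialogue can stop without risk to the recommendation. He also proposed a goal-driven strategy, which maintains a target case and asks the questions most likely to confirm it. In an experiment with eight attributes, this strategy came close to the shortest possible safe dialogues. The experiment raises the question of whether any efficient strategy is *guaranteed* to be close to optimal on every case library.

Existing guarantees for related problems need a description of the users. If answers are independent with known probabilities, there are approximation algorithms for evaluating threshold functions and ranking linear functions [Deshpande *et al.*, 2014], for determining election winners [Hellerstein *et al.*, 2024], and for explainable evaluation of several halfspaces [Ghuge *et al.*, 2022]. If the possible users are listed explicitly, worst-case cost can be approximated within a factor logarithmic in the length of the list [Cicalese *et al.*, 2014]. A safe dialogue must allow for every combination of answers, so that list is exponentially long and the factor is linear in the number of attributes. Herold *et al.* [2025] find an approximate nearest neighbor by reading $\tilde O(n)$ coordinates, but their bound is not relative to the optimum for the given library.

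We give a polynomial-time randomized strategy whose expected cost on every user is within a factor polylogarithmic in $n$ and $W$ of the minimax optimum. To our knowledge, it is the first with such a guarantee. The similarity measure must be additive but need not satisfy the triangle inequality, and questions may have different costs.

The strategy is goal driven, with two new ingredients. First, questions are drawn from the solution of a linear program. If that program had no good solution, its dual would describe a population of users on which *every* strategy is slow. Second, the same program supplies evidence about the best case. We use this evidence to halve either the set of candidates or the uncertainty about the best similarity.

The analysis uses the standard multiplicative-weights potential [Arora *et al.*, 2012]. Crediting each question either to progress or to an unknown optimal solution resembles the learn-or-cover argument of Gupta *et al.* [2021]. Choosing the sampling distribution by a minimax program resembles the method of Lattimore and Szepesvári [2020].

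In Section 2, we define the problem and state the main theorem. Section 3 introduces a measure of progress towards dominance. Section 4 shows how to select attributes for a given target, and Section 5 how to revise the target. In Section 6, we terminate the dialogue and complete the proof. Section 7 gives two lower bounds, and Section 8 our conclusions.

## 2 CCBR with Additive Similarity

### 2.1 Similarity Measures

There are $n\ge2$ cases and $m\ge 1$ attributes. Attribute $a$ has a finite, explicitly listed set of values. Asking for its value has a rational cost $c_a>0$, and we write $c(S)=\sum_{a\in S}c_a$. With unit costs, the cost of a dialogue is its length.

A *user* is an assignment $x$ of values to all attributes, fixed before the dialogue begins. The similarity of a case $C$ to $x$ is

$$Sim(C,x)=\sum_a s_a(C,x_a),$$

where each $s_a(C,v)$ is a given integer between $0$ and a positive integer weight $w_a$. We take $W\ge\max(2,\sum_a w_a)$, so $m\le W$. Weighted sums of local similarities have this form once they are scaled to integers. The *retrieval set* $rs(x)$ consists of the cases of maximal similarity to $x$.

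A *query* $Q$ assigns values to some attributes. We write $a\in Q$ if $a$ is one of them, and $x|_S$ for the restriction of $x$ to $S$. A *completion* of $Q$ is a user that agrees with $Q$.

**Definition 1** *A query is safe if all its completions have the same retrieval set. A strategy is safe if it always stops at a safe query.*

For the measures considered by McSherry [2003], this is his notion of safe termination.

### 2.2 Measures of Dialogue Efficiency

One could compare each dialogue with the cheapest safe dialogue for the same user, as in McSherry's experiment and in the priced information model [Charikar *et al.*, 2002]. No strategy is close to this on all libraries, since one decisive answer may be hidden among $m$ attributes. We therefore compare with what strategies can achieve.

**Definition 2** *OPT is the minimum, over all safe randomized strategies, of the maximum over users of the expected cost. IND is the maximum, over all distributions of users with independent attributes, of the minimum average cost of a safe strategy designed for that distribution.*

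Neither benchmark restricts computation. Clearly $IND\le OPT$. With unit costs, $OPT$ is at most the depth of any decision tree for $rs$.

### 2.3 The Main Result

**Theorem 1** *There is a safe randomized strategy, running in polynomial time, whose expected cost on every user is at most*

$$O\big(\log(nW)\,\log^2(n\log W)\big)\cdot IND.$$

In particular, the strategy is within this factor of $OPT$. The theorem also shows that $OPT$ is within this factor of $IND$, so correlated preferences are never much harder than independent ones. This is not true of arbitrary functions: Sanyal [2024] separates the corresponding bounded-error measures by a polynomial factor.

Theorem 1 covers multiclass linear classifiers with integer weights and finite-valued features. It covers exact Euclidean nearest neighbor retrieval on a finite grid, by squaring distances. It also covers finding the first satisfied rule in a list of $n$ conjunctive rules on binary attributes. For this, give rule $j$ the score $n+1-j$, less $n+1$ for each violated condition, and add a default case of score zero. The factor is then $O(\log^3(nm))$.

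## 3 Measuring Progress Towards Dominance

The strategy guesses a budget $k$. In Lemmas 1–8 we fix the user $x$ and assume that $k\ge IND$. A point mass has independent attributes, so there is a set $H$ with $c(H)\le k$ such that $x|_H$ is safe. We fix such a set and a best case $Z\in rs(x)$. Both are used only in the analysis. For a query $Q$ consistent with $x$, we write $Q^H=Q\cup x|_H$.

### 3.1 Leads and Losses

Let $R$ be the current *target* case. The *lead* $F(C,Q)$ is the maximum of $Sim(C,\xi)-Sim(R,\xi)$ over completions $\xi$ of $Q$. The answer $a=v$ reduces the lead by the *loss*

$$g_a(C,v)=\max_{v'}\,[s_a(C,v')-s_a(R,v')]-[s_a(C,v)-s_a(R,v)].$$

Thus for every completion $\xi$ of $Q$,

$$Sim(C,\xi)-Sim(R,\xi)=F(C,Q)-\sum_{a\notin Q}g_a(C,\xi_a).\tag{1}$$

Define $e_a(C,D)=\max_v\,[g_a(D,v)-g_a(C,v)]$. Since $\min_v g_a(C,v)=0$, the following facts are immediate.

- The function $e_a$ is nonnegative and satisfies the triangle inequality, though it need not be symmetric.
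- We have $e_a(C,R)=0$ and $e_a(R,C)=\max_v g_a(C,v)$. Hence $e_a(C,D)\le e_a(R,D)$.
- The sum $e_a(C,D)+e_a(D,C)$ is the range (maximum minus minimum) of $s_a(C,\cdot)-s_a(D,\cdot)$.

By (1), the maximum over completions of $Q$ satisfies

$$\max_\xi\,[Sim(C,\xi)-Sim(D,\xi)]=F(C,Q)-F(D,Q)+\sum_{a\notin Q}e_a(C,D).\tag{2}$$

Case $D$ dominates $C$ when this quantity is negative. Equation (2) also lets us test safety in polynomial time.

**Definition 3** *The residual range and the gap of the target $R$ at $Q$ are*

$$\rho(R,Q)=\sum_{a\notin Q^H}e_a(R,Z),\qquad gap(R,Q)=\max_C F(C,Q)-F(Z,Q^H)+\rho(R,Q).$$

By (1), the gap is the largest lead minus the minimum of $Sim(Z,\cdot)-Sim(R,\cdot)$ over completions of $Q^H$. It is an integer, it cannot increase as $Q$ grows, and $0\le\rho\le gap\le2W$. The strategy cannot compute the gap, but it will maintain an upper bound on it.

### 3.2 Working at a Given Scale

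Fix a starting query $Q_0$, a target $R$ and a *scale* $\sigma>0$. Put

$$\varepsilon=10^{-5},\qquad \tau=\varepsilon\sigma,\qquad \eta_a=\tau c_a/k,\qquad E_a=\min(e_a,\eta_a).$$

Each $E_a$ satisfies the triangle inequality. Define

$$size(C)=\sum_{a\notin Q_0}E_a(R,C),\qquad B(C)=\{a\notin Q_0:\ e_a(R,C)>\eta_a\}.$$

Then $c(B(C))\le k\cdot size(C)/\tau$. We call $C$ *near* if $size(C)\le2\sigma$. If $gap(R,Q_0)\le\sigma$, then $Z$ is near, because

$$size(Z)\le\rho(R,Q_0)+\tau.$$

We will count only the part of each loss that exceeds a threshold. The freedom to choose these thresholds is what later allows us to locate $Z$.

**Definition 4** *Thresholds $t_a(C)$ are admissible if, for all $a\notin Q_0$ and all cases $C,D$,*

$$\eta_a\le t_a(C)\le2\eta_a,\qquad t_a(D)-t_a(C)\le E_a(C,D)/2.$$

*The uniform thresholds are $t_a(C)=\eta_a$.*

Given admissible thresholds, the *adjusted lead* at a query $Q\supseteq Q_0$ is

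$$G(C,Q)=F(C,Q_0)-\sum_{a\notin Q_0}t_a(C)-\sum_{a\in Q\setminus Q_0}\big(g_a(C,Q_a)-t_a(C)\big)^+ .\tag{3}$$

It cannot increase as $Q$ grows, and only attributes in $B(C)$ can change it. We write

$$M=\max_C G(C,Q_0),\qquad r_a(C,D)=e_a(C,D)+t_a(C)-t_a(D).$$

Admissibility gives $r_a(C,D)\ge e_a(C,D)/2\ge0$.

**Lemma 1** *Let $\xi$ be a completion of $Q_0$, let $\xi|_S$ be safe, and let $D\in rs(\xi)$. If $Q$ is a restriction of $\xi$ containing $Q_0\cup\xi|_S$, then for every case $C$,*

$$G(C,Q)+\sum_{a\notin Q}r_a(C,D)\le G(D,Q)+2\tau c(S)/k.$$

**Proof** Write $G(D,Q)-G(C,Q)=F(D,Q_0)-F(C,Q_0)-\sum_{a\notin Q_0}\delta_a$. For $a\in Q$,

$$\delta_a=\max\big(g_a(D,\xi_a),t_a(D)\big)-\max\big(g_a(C,\xi_a),t_a(C)\big).$$

This is at most $g_a(D,\xi_a)-g_a(C,\xi_a)+2\eta_a$, which we use for $a\in S$. It is also at most $e_a(C,D)$, which we use for $a\in Q\setminus S$. For $a\notin Q$, we have $\delta_a=e_a(C,D)-r_a(C,D)$. With $Q_1=Q_0\cup\xi|_S$, it follows that

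$$G(D,Q)-G(C,Q)\ge\Big[F(D,Q_1)-F(C,Q_1)-\sum_{a\notin Q_1}e_a(C,D)\Big]+\sum_{a\notin Q}r_a(C,D)-\frac{2\tau c(S)}k.$$

The bracket is nonnegative by (2), since $D$ is a best case for every completion of $Q_1$. □

**Lemma 2** *If $gap(R,Q_0)\le\sigma$, then $G(Z,Q)\ge M-2\sigma$ for every $Q\supseteq Q_0$ consistent with $x$.*

**Proof** By (3), $G(Z,Q)\ge F(Z,Q)-\sum_{a\notin Q_0}t_a(Z)$. For every $C$,

$$F(Z,Q)\ge Sim(Z,x)-Sim(R,x)\ge F(C,Q_0)-\sigma.$$

Also $\sum_{a\notin Q_0}(t_a(Z)-t_a(C))\le size(Z)/2\le\sigma$. Hence $G(Z,Q)\ge G(C,Q_0)-2\sigma$. □

## 4 Selecting Attributes

Algorithm PROBE, shown in Figure 1, works with a fixed target, scale and admissible thresholds. Its starting query $Q_0$ is the query at the time of the call. Its parameters are

$$J=2\lceil\log_2(20nW)\rceil+5,\qquad L=\lceil\ln(100nJ)\rceil,\qquad u=\tau/L,$$

$$K=36k/\varepsilon,\qquad\Lambda=4L/\varepsilon,\qquad\theta=k/m,\qquad T=\lceil100L\Lambda K/(\varepsilon\theta)\rceil .$$

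Here $J$ will bound the number of calls, and $T=O(mL^2)$. All attributes with $c_a\le\theta$ will have been asked before any call.

At the current query $Q$, let $p$ be the distribution on all cases proportional to $e^{G(C,Q)/u}$. Let $p'$ be the corresponding distribution on the near cases, which include $R$. Define

$$h_a(C,v)=1-\exp\big(-(g_a(C,v)-t_a(C))^+/u\big),\qquad\pi_a(v)=\sum_C\big(p(C)+p'(C)\big)h_a(C,v).$$

Thus $\pi_a(v)\in[0,2]$ measures the progress made by the answer $a=v$. We will use the following observation twice: *if a set of answers reduces $G(C,\cdot)$ by at least $\tau$, then their values $h_a(C,\cdot)$ sum to at least $1-e^{-L}\ge0.99$.*

A case $D$ is a *contender* at $Q$ if $size(D)\le8\sigma$ and $G(D,Q)\ge\max_C G(C,Q)-22\tau$. Our linear program has as variables a probability distribution $q$ on the contenders and numbers $\gamma_a\ge0$ for $a\notin Q$. It minimizes $\sum_a c_a\gamma_a$ subject to

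$$\sum_D q(D)\,h_a(D,v)\le\gamma_a\big(c_a+K\pi_a(v)\big)\qquad\text{for all }a\notin Q\text{ and all }v.\tag{4}$$

```
algorithm PROBE(R, σ, t)
begin
    for i = 1 to T do
        if some unasked a has π_a(v) > c_a/K for every v then
            q_i ← 0
            ask a with probability θ/c_a
        else
            find an optimal solution (q_i, γ) of the linear program
            if there is none, or its value exceeds Λ, then fail
            ask at most one attribute, choosing a with probability θγ_a/Λ
    return q̄ = (q_1 + ... + q_T)/T
end
```

Figure 1. Attribute selection for a fixed target.

The probabilities in a step sum to at most 1, since $c_a>\theta$. Each step has expected cost at most $\theta$, so a call has expected cost $O(kL^2)$. The output $\bar q$ assigns total weight at most 1 to cases of size at most $8\sigma$.

**Lemma 3** *If $gap(R,Q_0)\le\sigma$, then PROBE does not fail.*

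**Proof** Suppose it fails at $Q$. By linear programming duality, there are numbers $y_a(v)\ge0$ for $a\notin Q$ such that

$$\sum_v y_a(v)\big(c_a+K\pi_a(v)\big)\le c_a\ \text{ for each }a,\qquad\sum_{a,v}y_a(v)h_a(D,v)\ge\Lambda\ \text{ for each contender }D.$$

If there are no contenders, take $y=0$. The first condition gives $\sum_v y_a(v)\le1$. Extend $y_a$ to a probability distribution by placing the remaining mass on a value with $\pi_a(v)\le c_a/K$. Such a value exists because the first branch of the step was not taken.

Draw a completion $\xi$ of $Q$ from these distributions independently. Then $\mathbb E\,\pi_a(\xi_a)\le2c_a/K$ for $a\notin Q$. For a contender $D$, let

$$\ell(D)=\sum_{a\notin Q}\big(g_a(D,\xi_a)-t_a(D)\big)^+.$$

Independence gives $\mathbb E\,e^{-\ell(D)/u}\le e^{-\Lambda}$. Hence $\Pr[\ell(D)<3\sigma]\le e^{3L/\varepsilon-\Lambda}\le e^{-L}$. With probability at least $0.99$, every contender has $\ell(D)\ge3\sigma$.

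Since $k\ge IND$, some safe deterministic strategy has average cost at most $k$ on $\xi$. Run it, abandoning it before its cost exceeds $10k$. With probability at least $0.9$ it finishes, having asked a set $S$. In that event choose $D\in rs(\xi)$, and if $D$ is a contender, ask $B(D)$ as well. The whole procedure costs at most $10k+8k/\varepsilon\le9k/\varepsilon$.

Let $P$ be the sum of $\pi_a(\xi_a)$ over the attributes $a\notin Q$ that the procedure asks. Whether it asks $a$ is independent of $\xi_a$, so

$$\mathbb E P\le\frac2K\cdot\frac{9k}{\varepsilon}=\frac12 .$$

With probability at least $0.89$, the strategy finishes and every contender has $\ell\ge3\sigma$. We show that then $P\ge0.98$, which is a contradiction.

Let $Q'$ be $Q$ together with all the answers obtained. As $ne^{-L}\le0.01$, the distribution $p$ gives weight at least $0.99$ to cases whose adjusted lead at $Q$ is within $\tau$ of the largest. As $Z$ is near, Lemma 2 shows that $p'$ gives weight at least $0.99$ to cases with $G(C,Q)\ge M-2\sigma-\tau$. There are three possibilities for $D$.

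(a) $G(D,Q)<\max_C G(C,Q)-22\tau$. By Lemma 1, every case has adjusted lead at $Q'$ at most $G(D,Q)+20\tau$. This is more than $2\tau$ below the largest adjusted lead at $Q$.

(b) $size(D)>8\sigma$. For near $C$, the triangle inequality gives $\sum_{a\notin Q_0}E_a(C,D)>6\sigma$. The attributes in $S$ contribute at most $10\tau$ to this sum. Applying Lemma 1 at $Q_1=Q_0\cup\xi|_S$ gives

$$G(C,Q')\le G(C,Q_1)\le M+20\tau-(6\sigma-10\tau)/2=M-3\sigma+25\tau.$$

(c) $D$ is a contender. All of $B(D)$ has been asked, so $G(D,Q')\le M-3\sigma$. By Lemma 1, $G(C,Q')\le M-3\sigma+20\tau$ for every $C$.

In (a), the adjusted lead falls by at least $\tau$ between $Q$ and $Q'$ on a set of cases of $p$-weight at least $0.99$. In (b) and (c), the same holds with $p'$ in place of $p$. Therefore $P\ge0.99^2\ge0.98$. □

We now consider what PROBE learns about the actual user.

**Definition 5** *A case $C$ persists at a step with query $Q$ if it is a contender at $Q$ and $G(C,Q^H)>G(C,Q)-\tau$. It is persistent if it persists at some step of the call.*

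If $C$ persists at $Q$, then Lemma 1 with $S=H$ and $D=Z$ gives

$$\max_D G(D,Q)+\sum_{a\notin Q^H}r_a(C,Z)\le G(Z,Q^H)+25\tau.\tag{5}$$

In particular, the sum in (5) is at most $25\tau$.

**Lemma 4** *If $gap(R,Q_0)\le\sigma$, then with probability at least $1-e^{-L}$ the persistent cases have $\bar q$-weight at least $3/4$.*

**Proof** If attribute $a$ is asked at step $i$, let

$$X_i=\pi_a(x_a)+\mathbf 1[a\in H]\,c_a/K.$$

If nothing is asked, let $X_i=0$. Then $0\le X_i\le3$.

The answer to $a$ multiplies $\sum_C e^{G(C,Q)/u}$ by $1-\sum_C p(C)h_a(C,x_a)$. This sum starts at no more than $ne^{M/u}$, and by Lemma 2 it never falls below $e^{(M-2\sigma)/u}$. The same argument applies to the sum over near cases and to $p'$. Since also $c(H)\le K$, every execution satisfies

$$\sum_i X_i\le1+2(\ln n+2L/\varepsilon)\le5L/\varepsilon.$$

Let $\bar X_i$ be the expectation of $X_i$ given the earlier steps. Let $1-f_i$ be the $q_i$-weight of the cases that persist at step $i$. In the first branch of a step, $\bar X_i\ge\theta/K$. In the second branch, (4) gives

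$$\bar X_i\ge\frac{\theta}{\Lambda K}\sum_{a\in H\setminus Q}\gamma_a\big(c_a+K\pi_a(x_a)\big)\ge\frac{\theta}{\Lambda K}\sum_D q_i(D)\sum_{a\in H\setminus Q}h_a(D,x_a).$$

The inner sum is at least $0.99$ for a contender that does not persist. So in both branches $\bar X_i\ge\theta f_i/(2\Lambda K)$.

Because $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{j\le i}(\bar X_j/6-X_j/3)$ is a supermartingale. With probability at least $1-e^{-L}$, therefore,

$$\sum_i\bar X_i\le2\sum_iX_i+6L\le11L/\varepsilon.$$

In that event $\sum_i f_i\le22L\Lambda K/(\varepsilon\theta)\le T/4$. □

We call an execution of PROBE *successful* if the conclusion of Lemma 4 holds.

**Lemma 5** *If $gap(R,Q_0)\le\sigma$, a successful execution with uniform thresholds leaves a gap of at most $2\rho(R,Q_0)+26\tau$.*

**Proof** Put $\bar\eta=\sum_{a\notin Q_0}\eta_a$. With uniform thresholds, (3) gives

$$F(C,Q)\le G(C,Q)+\bar\eta\le F(C,Q)+size(C).\tag{6}$$

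Take a query $Q$ at which some case persists. By (5) and (6),

$$\max_D F(D,Q)\le F(Z,Q^H)+size(Z)+25\tau.$$

Now use $size(Z)\le\rho(R,Q_0)+\tau$ and $\rho(R,Q)\le\rho(R,Q_0)$. Later answers cannot increase the gap. □

## 5 Revising the Target Case

By Lemma 5, we can reduce the gap once we have a target with a small residual range. A persistent case need not be such a target. By (5) it is close to $Z$ in one direction, but $e_a$ is not symmetric. We overcome this by choosing thresholds that balance the two directions.

Let $\mathcal C$ be a nonempty set of *candidates*. The *balanced thresholds* for $\mathcal C$ are

$$t_a(C)=\frac32\eta_a+\frac1{4|\mathcal C|}\sum_{Y\in\mathcal C}\big[E_a(Y,C)-E_a(C,Y)\big].\tag{7}$$

They lie between $\frac54\eta_a$ and $\frac74\eta_a$. The triangle inequality shows that they are admissible.

Figure 2 shows the dialogue for a given budget. Within an iteration of its loop, nearness, $B$, $E_a$ and $t_a$ refer to the query, target and scale at the start of the iteration. The second call of PROBE computes its own.

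When $\mathcal C'$ is computed, let $U$ be the set of unasked attributes. Put $E(C,D)=\sum_{a\in U}E_a(C,D)$ and $\alpha=27\tau$.

**Definition 6** *Case $C$ supports case $D$ if $E(C,D)+\sum_{a\in U}(t_a(C)-t_a(D))\le\alpha$.*

```
algorithm ATTEMPT(k)
begin
    Q ← ∅;  ask every a with c_a ≤ k/m
    R ← any case;  σ ← 2W;  𝒞 ← all cases
    while σ > 1/10 do
        remove from 𝒞 every case that is not near
        if 𝒞 is empty then fail
        q̄ ← PROBE(R, σ, balanced thresholds for 𝒞)
        ask every a for which {C : a ∈ B(C)} has q̄-weight at least 1/4
        𝒞' ← the cases in 𝒞 whose supporters have q̄-weight at least 3/4
        if |𝒞'| ≤ |𝒞|/2 then 𝒞 ← 𝒞'
        else
            choose any R' ∈ 𝒞' and ask B(R')
            PROBE(R', 3σ, uniform thresholds)
            R ← R';  σ ← σ/2
    q̄ ← PROBE(R, σ, uniform thresholds)
    draw C* from q̄, failing with the remaining probability
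    ask B(C*)
    if C* is not a best case for every completion of Q then fail
    resolve ties as in Section 6
end
```

Figure 2. The dialogue for a given budget $k$.

The next lemma says that many candidates can survive only if they are close to one another in both directions.

**Lemma 6** *If $|\mathcal C'|>|\mathcal C|/2$, then $E(D,D')\le46\alpha$ for all $D,D'\in\mathcal C'$.*

**Proof** Define the nonnegative quantities

$$d^+_{C,D}(Y)=E(C,D)+E(D,Y)-E(C,Y),\qquad d^-_{C,D}(Y)=E(Y,C)+E(C,D)-E(Y,D).$$

By (7), the left side of the inequality in Definition 6 equals

$$\frac12E(C,D)+\frac1{4|\mathcal C|}\sum_{Y\in\mathcal C}\big[d^+_{C,D}(Y)+d^-_{C,D}(Y)\big].$$

So if $C$ supports $D$, then $E(C,D)\le2\alpha$, and each of $d^+_{C,D}$ and $d^-_{C,D}$ has average at most $8\alpha$ over $\mathcal C'$. Write $out(D)$ and $in(D)$ for the averages of $E(D,Y)$ and $E(Y,D)$ over $Y\in\mathcal C'$.

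The common supporters of any $D,Y\in\mathcal C'$ have weight at least $1/2$. Each such $C$ satisfies

$$E(D,Y)\le E(C,Y)+d^+_{C,D}(Y)\le2\alpha+d^+_{C,D}(Y).$$

Hence

$$E(D,Y)\le2\alpha+2\sum_{C\text{ supports }D}\bar q(C)\,d^+_{C,D}(Y).$$

Averaging over $Y$ gives $out(D)\le18\alpha$ for every $D\in\mathcal C'$.

The functions $in$ and $out$ have the same average over $\mathcal C'$, so some $D_0\in\mathcal C'$ has $in(D_0)\le18\alpha$. Any $D'\in\mathcal C'$ shares a supporter $C$ with $D_0$, and then

$$in(D')\le in(C)+2\alpha\le in(D_0)+10\alpha\le28\alpha.$$

Finally, the triangle inequality gives $E(D,D')\le out(D)+in(D')\le46\alpha$. □

**Lemma 7** *Suppose that $Z\in\mathcal C$ and $gap(R,Q)\le\sigma$ at the start of an iteration. Then each call of PROBE in that iteration starts with a gap no larger than its scale, provided any earlier call in the iteration was successful. If all its calls are successful, both assumptions hold again at the end of the iteration.*

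**Proof** As $Z$ is near, it is not removed. Suppose the first call is successful. By (5), each of its persistent cases $C$ satisfies

$$\sum_{a\in U\setminus H}r_a(C,Z)\le25\tau.\tag{8}$$

The attributes in $U\cap H$ contribute at most $2\tau$ to the expression in Definition 6 with $D=Z$. Each other attribute of $U$ contributes at most $r_a(C,Z)$. So every persistent case supports $Z$, and $Z\in\mathcal C'$. This settles the first branch, as the gap cannot increase.

In the second branch, let $Q$ be the query after $B(R')$ has been asked. We continue to define $e_a$ with respect to $R$. For $a\notin Q$, we have $e_a(R,R')\le\eta_a$. The range of $Sim(R',\cdot)-Sim(R,\cdot)$ over completions of $Q$ is therefore at most $size(R')\le2\sigma$. Changing the target increases the gap by at most this range, so $gap(R',Q)\le3\sigma$, as the second call requires.

Next we bound

$$\rho(R',Q)=\sum_{a\notin Q^H}\big[e_a(Z,R')+e_a(R',Z)\big].$$

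For $a\notin Q$, we have $e_a(Z,R')\le e_a(R,R')\le\eta_a$, so $e_a(Z,R')=E_a(Z,R')$. Since $e_a(R',Z)\le e_a(R,Z)$, we also have

$$e_a(R',Z)\le E_a(R',Z)+\big(e_a(R,Z)-\eta_a\big)^+.$$

Because $a$ was left unasked, the persistent cases $C$ with $a\notin B(C)$ have weight at least $1/2$. For each of them, $e_a(R,Z)-\eta_a\le e_a(C,Z)\le2r_a(C,Z)$. Thus

$$\big(e_a(R,Z)-\eta_a\big)^+\le4\sum_{C\text{ persistent}}\bar q(C)\,r_a(C,Z).$$

Summing over $a\notin Q^H$, and using (8) and Lemma 6,

$$\rho(R',Q)\le92\alpha+100\tau=2584\tau.$$

By Lemma 5 at scale $3\sigma$, a successful second call leaves a gap of at most $5168\tau+78\tau<\sigma/2$. □

## 6 Safely Terminating the Dialogue

**Lemma 8** *Suppose that the loop ends with $gap(R,Q_0)\le\sigma$, and that $C^*$ is persistent in the final call of PROBE. After $B(C^*)$ is asked, $C^*$ is a best case for every completion of the current query.*

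**Proof** The gap is an integer and $\sigma\le1/10$, so the gap is zero. With $M_0=\max_C F(C,Q_0)$, this means that $Sim(Z,\xi)-Sim(R,\xi)=M_0$ for every completion $\xi$ of $Q_0^H$.

Let $C^*$ persist at $Q$. Then $G(C^*,Q^H)>G(Z,Q)-23\tau$. By (6),

$$F(C^*,Q^H)>F(Z,Q)-23\tau-8\sigma>M_0-1.$$

Leads are integers, so $C^*$ is at least as similar as $Z$ to some completion of $Q^H$. As $Q^H$ is safe, $C^*\in rs(x)$.

Once $B(C^*)$ has been asked, the range of $Sim(C^*,\cdot)-Sim(R,\cdot)$ over completions is at most $size(C^*)<1$. The difference is therefore constant, and equal to its value $M_0$ at $x$. No case has a larger lead. □

It remains to determine which cases tie with $C^*$. For this we use the standard worst-case greedy rule for covering problems [Guillory and Bilmes, 2010].

Take $C^*$ as the target, so that no lead is positive. Let $N(D)$ be the set of unasked attributes with $e_a(C^*,D)>0$. Call $D$ *open* if its lead is zero and $N(D)\ne\emptyset$. By (1), the query is safe exactly when no case is open. Put

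$$\Phi=\sum_{D\text{ open}}|N(D)|\le nm.$$

The answer $a=v$ reduces $\Phi$ by an amount $\Delta_a(v)$. An open case $D$ with $a\in N(D)$ contributes $|N(D)|$ to this amount if $g_a(D,v)>0$, and contributes 1 otherwise.

While $\Phi>0$, we ask an attribute with $\min_v\Delta_a(v)\ge\Phi c_a/k$, and fail if there is none. Each question costs at most $k$ times the fraction of $\Phi$ that it removes. The total cost is therefore at most $k(1+\ln(nm))$.

This procedure does not fail if $k\ge IND$. To see this, complete the current query with values $v_a$ that minimize $\Delta_a$. The resulting user has a safe set of answers of cost at most $k$. These answers close every open case $D$, either by causing it a positive loss or by exhausting $N(D)$. Their values $\Delta_a(v_a)$ thus sum to at least $\Phi$, so one of them is at least $\Phi c_a/k$.

**Proof of Theorem 1** If the empty query is safe, we stop at once. Otherwise $IND\ge\min_a c_a$. We run ATTEMPT with $k=\min_a c_a$, and double $k$ after each failure. Each attempt starts from the empty query with fresh randomness, and looks up answers that are already known instead of asking again. We stop as soon as the recorded answers form a safe query. The strategy is therefore safe.

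*Cost of an attempt.* Each iteration halves $\sigma$ or at least halves $|\mathcal C|$, so an attempt calls PROBE at most $J$ times. The initial questions cost at most $k$. In an iteration, the attributes selected by their $\bar q$-weight cost at most $32k/\varepsilon$, because each set $B(C)$ involved costs at most $8k/\varepsilon$. The sets $B(R')$ and $B(C^*)$ also cost $O(k)$. Including the resolution of ties, the expected cost of an attempt is $O(kJL^2)$, whatever the value of $k$.

*Probability of success.* Suppose $k\ge IND$. The assumptions of Lemma 7 hold initially. By Lemmas 3, 4 and 7, all calls are successful with probability at least $1-Je^{-L}\ge0.99$. The case $C^*$ is then persistent with probability at least $3/4$. By Lemma 8 and the argument for ties, the attempt reaches a safe query with probability greater than $0.7$.

The attempts with $k<IND$ have total expected cost $O(JL^2\cdot IND)$. The later attempts have total expected cost $O(JL^2\cdot IND)\sum_{j\ge0}(2\cdot0.3)^j$. Since $J=O(\log(nW))$ and $L=O(\log(n\log W))$, the stated bound follows.

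*Running time.* Once $k\ge m\max_a c_a$, an attempt begins by asking every attribute. So there are polynomially many attempts. Each has $O(JmL^2)$ steps, and a step solves at most one linear program of polynomial size. As usual, we count a draw from a distribution with given rational probabilities as a polynomial-time operation.

To make the programs rational, round $h$ up and $\pi$ down, keeping $\pi$ nonnegative, with errors of at most $1/(100m)$. A solution of the rounded program satisfies (4), and the rounded test for the first branch implies the exact test. So Lemma 4 is unaffected. In Lemma 3, the bound $\Lambda$ becomes $\Lambda-0.01$ and the bound on $\mathbb EP$ becomes $0.51$, so the contradiction remains. □

## 7 Limits on Dialogue Efficiency

The strategy never computes the optimum with which it competes. The next result shows that no efficient algorithm can even estimate it, unless P = NP. Both constructions in this section use general additive measures. Constant terms are assigned to one attribute, and each attribute's scores are then shifted to be nonnegative.

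**Theorem 2** *For every fixed $\delta>0$, it is NP-hard to approximate either OPT or IND within a factor of $m^{1-\delta}$, even with binary attributes, unit costs and $W=O(m)$.*

**Proof** Given a 3-CNF formula on $N$ variables, take one attribute for each variable and $N'=N^{\lceil2/\delta\rceil}$ extra attributes. Each clause is a case, with score $2$ minus three times its number of true literals. There are two further cases. Case $C_0$ has score $0$, and $C_1$ has score $1$ minus twice the number of extra attributes equal to 1.

If the formula is unsatisfiable, the retrieval set is always the set of false clauses, so $OPT\le N$.

If it is satisfiable, consider a user who gives a satisfying assignment and sets every extra attribute to 0. The retrieval set is $\{C_1\}$, and changing any extra attribute makes it $\{C_0\}$. Hence $IND\ge N'$. For large $N$, we have $N'/N>m^{1-\delta}$. □

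The factor in Theorem 1 cannot be made constant, even with unlimited computation.

**Theorem 3** *There are libraries of $n$ cases, with binary attributes, unit costs and $W=O(n^3)$, for which $OPT=\Omega(\log n)\cdot IND$.*

**Proof** Take $N=n-1$ blocks of $N$ attributes. For $1\le j\le N$, case $j$ has score $N+1-j$, less $N+1$ for each 1 in block $j$. Case 0 has score zero. The best case is the index of the first all-zero block, or case 0 if there is none.

Place a single 1 uniformly and independently in each block. A safe strategy must find every 1, which takes $(N+1)/2$ questions per block on average. Thus $OPT\ge N^2/2$.

Now suppose the attributes are independent. Examine the blocks in order, stopping at the first all-zero block. Within a block, ask the attributes in decreasing order of their probability of being 1, until a 1 is found.

If a block is all-zero with probability $e^{-\lambda}$, its first $i$ answers are zero with probability at most $e^{-i\lambda/N}$. Its expected cost is then at most $1+N/\lambda$. The blocks with $\lambda\ge\frac12\ln N$ cost $O(N^2/\log N)$ in total. Each other block, when examined, ends the dialogue with probability at least $N^{-1/2}$. At most $\sqrt N$ such blocks are examined in expectation, at a cost of at most $N$ each. Hence $IND=O(N^2/\log N)$. □

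## 8 Conclusions

For additive similarity measures with finite domains and integer scores, we have shown that safe dialogues can be conducted in polynomial time at an expected cost within a factor polylogarithmic in $n$ and $W$ of the minimax optimum. The guarantee holds for each user and requires no knowledge of how preferences are distributed. It also shows that, up to the same factor, the difficulty of a case library is already exhibited by users with independent preferences.

The constants in our analysis are very large, and we make no claim about practical performance. We do not know whether a deterministic strategy can achieve a similar guarantee, or whether the dependence on $\log W$ can be removed. It also remains open what the best polynomial-time factor is when the comparison is with $OPT$ alone, since Theorem 3 applies only to $IND$.
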